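# A Ridge Below Zero: When Negative Regularization Is Optimal with More Samples than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With more observations than features and no distribution shift, the optimal ridge penalty is widely understood to be nonnegative. We determine exactly when this is true, for general feature maps and responses with bounded fourth moments. It holds asymptotically for every response if and only if the span of the features is asymptotically invariant under reweighting by leverage. Under a small-ball condition, this means that the whitened features lie in a thin shell. For every other design, some response makes a negative penalty strictly better than all nonnegative ones. If the leverage is at most $\bar\ell<1$, the largest possible relative gain is $\bar\ell(2-\bar\ell)^2/(1-\bar\ell)^3$, up to a factor of three. At any fixed ratio of samples to features, a negative penalty can explain almost all the variance while no nonnegative penalty explains any. Leave-one-out cross-validation recovers this gain, whereas SURE cannot.

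## 1 Introduction

When features outnumber observations, interpolation shrinks the fit implicitly, and a negative ridge penalty can correct the excess [11, 18, 19]. When observations outnumber features, the known results say that there is nothing to correct. Wu and Xu [19] show that the optimal in-distribution penalty is then nonnegative. Patil, Du and Tibshirani [14, Theorem 2(1)] extend this to arbitrary responses. Both take the features to be linear images of independent coordinates. We call the conclusion the *sign law*.

Kim and Oh [10] propose that negative regularization should nevertheless help with small samples, a restricted representation, and signal in weak eigendirections. Their sign-switch theorem concerns a negative adjustment to a positive baseline, and the optimal net penalty in their surrogate model remains positive. This leaves their motivating question open. Can the representation alone cause enough shrinkage to make the best net penalty negative?

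It can. Least squares gives less weight to observations of high leverage, because it partly fits their residuals with spurious coefficients. Those coefficients then make the same residuals more costly at test time. The estimator is therefore fitted under one weighting of the population and evaluated under another. With independent coordinates both weights are asymptotically constant, so the mismatch disappears.

We prove the following results.

- **A necessary and sufficient condition for the sign law.** The condition involves only the leverage and the span of the features. Its sufficiency covers the whole feasible interval, including penalties chosen with knowledge of the test risk (Theorem 2).
- **A sign switch with no baseline.** When one eigendirection is weak, we compute the gain of negative regularization over least squares exactly (Theorem 4). It is positive for nondegenerate Gaussian scale mixtures with a superlinear link (Corollary 7).
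- **The size of the gain.** We determine its worst case up to a factor of three at every leverage bound below one, and show that it can separate accurate prediction from useless prediction (Theorem 5).
- **Selection.** SURE prefers zero to every negative net penalty, while leave-one-out cross-validation is consistent in the interior of the negative region (Proposition 6).

## 2 Related Work

### 2.1 Negative Regularization

Conditions for a zero or negative optimal penalty in overparameterized models appear in [11, 16, 18, 19]. They favor signal in strong eigendirections. More general filters that include or extend negative ridge are studied in [4, 20]. The closest work to ours is [14], which obtains negative optima in the underparameterized regime only under a shift in the regression function. Here training and test data always have the same law.

### 2.2 Risk Asymptotics and Leverage

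The ridge risk formulas of [5, 7, 9] rest on concentration of quadratic forms in the features. Observation-dependent weights are known for elliptical designs and mixtures [8, 12]. Niu, Liao, Ling and Mahoney [13] derive our equation (2) for the expected inverse of a row-sampled Gram matrix, when the sample size exceeds the dimension by a logarithmic factor. That misspecified least squares is biased is also known [6].

We need the prediction risk at proportional sample sizes and negative penalties, so we prove a suitable formula. Its proof uses two established devices: leave-one-out resolvent identities, and differentiation in an auxiliary penalty [5, 9].

### 2.3 Automatic Regularization Selection

Cross-validation over ranges containing negative penalties is analyzed for independent-coordinate designs in [15, 17]. Our selection result uses a stability argument in the manner of [3].

## 3 Theory

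### 3.1 Problem Setup

We use the notation of [10] where possible. We observe $n$ independent copies of $(X,Y)$ and predict linearly from $\phi(X)\in\mathbb R^m$. The distribution, $\phi$ and $m$ may depend on $n$. Limits are taken as $n\to\infty$, and all results also hold along subsequences. "With high probability" means with probability tending to one.

Let $\Sigma=\mathbb E[\phi\phi^\top]$ have eigenvalues $\mu_1\ge\dots\ge\mu_m>0$ and eigenvectors $u_j$. Define
$$
\beta^\dagger=\Sigma^{-1}\mathbb E[\phi Y],\qquad \varepsilon=Y-\phi^\top\beta^\dagger,\qquad \mathcal R(\beta)=\mathbb E(Y-\phi^\top\beta)^2,\qquad \mathcal E(\beta)=\mathcal R(\beta)-\mathcal R(\beta^\dagger).
$$
The residual $\varepsilon$ contains both noise and approximation error.

Let $\hat\mu_m$ be the smallest eigenvalue of $\hat\Sigma_n=n^{-1}\sum_i\phi_i\phi_i^\top$. For $\lambda>-\hat\mu_m$, the ridge estimator is $\hat\beta_\lambda=(\hat\Sigma_n+\lambda I)^{-1}n^{-1}\sum_i\phi_iY_i$. We compare
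$$
\mathcal E^0=\mathcal E(\hat\beta_0),\qquad \mathcal E^+=\inf_{\lambda\ge0}\mathcal E(\hat\beta_\lambda),\qquad \mathcal E^-=\inf_{-\hat\mu_m<\lambda<0}\mathcal E(\hat\beta_\lambda).
$$
Both infima are at most $\mathcal E^0$. The whitened feature vector and the *leverage* are
$$
x=\Sigma^{-1/2}\phi(X),\qquad \ell=\|x\|^2/n,\qquad\text{so that}\quad \mathbb E\ell=m/n.
$$

**Standing assumptions.** For constants $L,c_0>0$:

- **(A1)** $\mathbb E(u^\top x)^4\le L$ for all unit vectors $u$.
- **(A2)** $\hat\Sigma_n\succeq c_0\Sigma$ with high probability.
- **(A3)** $\sup_n\mathbb E\varepsilon^4<\infty$.

By (A2), eventually $m\le n$, and the negative interval is nontrivial. A *response* always means one satisfying (A3). Unless stated otherwise, $\beta^\dagger$ and the condition number of $\Sigma$ are unrestricted.

Put $S=n^{-1}\sum_ix_ix_i^\top$, $\xi=n^{-1}\sum_ix_i\varepsilon_i$, $\theta=\Sigma^{1/2}\beta^\dagger$ and $P=\mu_m\Sigma^{-1}$. Then $\|P\|=1$, $\mathbb E[x\varepsilon]=0$, and
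$$
\mathcal E(\hat\beta_\lambda)=\|(S+tP)^{-1}(\xi-tP\theta)\|^2,\qquad t=\lambda/\mu_m. \tag{1}
$$

### 3.2 Leverage-Weighted Risk

Call a deterministic sequence $(H,v)$ of symmetric matrices and vectors *stable* if $\|H\|+\|v\|=O(1)$ and $\liminf\mathbb E\lambda_{\min}(S+H)>0$. Write $M(f)=\mathbb E[fxx^\top]$, and consider the equations
$$
G=H+M(w),\qquad w=\frac1{1+x^\top G^{-1}x/n}, \tag{2}
$$
$$
J=I+M(\nu),\qquad \nu=w^2\,x^\top G^{-1}JG^{-1}x/n. \tag{3}
$$

**Proposition 1 (Risk formula).** *Let $(H,v)$ be stable. For large $n$, equation (2) has a largest positive definite solution $G$, and (3) then has a unique solution $J$. They satisfy $cI\preceq G\preceq I+H$, $I\preceq J\preceq CI$ and $0\le\nu\le C$, with $c,C>0$ independent of $n$. Put*
$$
\delta=(S+H)^{-1}(\xi+v),\qquad b=G^{-1}\big(\mathbb E[wx\varepsilon]+v\big).
$$
*Then $u^\top\delta=u^\top b+o_P(1)$ for deterministic unit vectors $u$, and*
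$$
\|\delta\|^2=R_H(b)+o_P(1),\qquad R_H(b):=\|b\|^2+\mathbb E[\nu(\varepsilon-x^\top b)^2].
$$

The proof is in Appendix B. Outside that proof, $G,J,w,\nu,R$ and $h:=1-w$ refer to $H=0$, and a subscript marks other values of $H$. The function $h$ approximates the diagonal of the hat matrix. Taking the trace of $G^{-1}M(w)=I$ gives $\mathbb Eh=m/n$.

The two weightings described in the introduction are $w$ and $1+\nu$. The corresponding weighted regression coefficients of $\varepsilon$ are
$$
b_0=G^{-1}\mathbb E[wx\varepsilon],\qquad b_\star=J^{-1}\mathbb E[(1+\nu)x\varepsilon].
$$
Least squares has $\mathcal E^0=R(b_0)+o_P(1)$, while
$$
R(b)=\mathbb E[(1+\nu)(\varepsilon-x^\top b)^2]-\mathbb E\varepsilon^2=R(b_\star)+(b-b_\star)^\top J(b-b_\star). \tag{4}
$$

### 3.3 Characterization of the Sign Law

**Definition 1 (Leverage defect).** Let $\mathcal V\subset L^2$ be the span of the features. For a bounded function $f$ of $x$, put
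$$
D(f)=\sup_{g\in\mathcal V,\ \|g\|_{L^2}=1}\operatorname{dist}_{L^2}(fg,\mathcal V).
$$
The leverage defect of the design is $D_n=D\big(1/(1+\ell)\big)$.

**Theorem 2 (The sign law holds if and only if $D_n\to0$).**

*(i) If $D_n\to0$, then $\mathcal E^-=\mathcal E^0+o_P(1)$ for every response. In particular, $\mathcal E^+\le\mathcal E^-+o_P(1)$.*

*(ii) If $\liminf D_n>0$, there are a response $Y=f_n(\phi(X))$, deterministic penalties $\lambda_n<0$ and a constant $c>0$ such that, with high probability,*
$$
\lambda_n\ge-\hat\mu_m/2,\qquad \mathcal E(\hat\beta_{\lambda_n})\le\mathcal E^+-c.
$$
*The response may also include independent centered noise of any prescribed law with finite fourth moment. If $\mu_1/\mu_m$ is bounded, then so is $\mathbb EY^4$.*

Thus the validity of the sign law does not depend on the spectrum of $\Sigma$. It can fail when $\Sigma=I$.

**Corollary 3 (Thin shells).** *If $\ell-m/n\to0$ in probability, the sign law holds for every response. The converse holds under the small-ball condition*
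$$
\lim_{s\downarrow0}\ \limsup_n\ \sup_{\|u\|=1}\mathbb P(|u^\top x|\le s)=0.
$$

The designs of [14, 19] are thin shells, so that one consequence of independence suffices for their sign law. Without the small-ball condition, other designs can have $D_n\to0$. An example is a pair of separate thin-shell regressions on two disjoint groups. Proofs are in Appendix C.

### 3.4 Weak-Spectrum Sign Switch

We next fix the response and consider one weak eigendirection.

**Theorem 4 (Sign switch with no baseline).** *Suppose $\mu_m/\mu_{m-1}\to0$ and $\mathbb EY^4=O(1)$. Let $u=\pm u_m$ satisfy $\liminf u^\top(\theta+b_0)>0$. Put*
$$
z=G^{-1}u,\qquad \zeta_n=\frac{z^\top J(b_\star-b_0)}{(z^\top Jz)^{1/2}}.
$$
*Then*
$$
\mathcal E^-=\mathcal E^0-\max(\zeta_n,0)^2+o_P(1).
$$
*This value is attained, up to $o_P(1)$, in $[-(1-\tau)\hat\mu_m,0]$ for some fixed $\tau>0$. If $\zeta_n\ge0$, then also*
$$
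\mathcal E^+\ge\min\{\mathcal E^0,(u^\top\theta)^2\}-o_P(1).
$$

The hypothesis on $u$ says that the least squares coefficient in the weak direction does not vanish. The number $\zeta_n$ measures how much that coefficient is over-shrunk. The proof is in Appendix D.1.

### 3.5 Size of the Gain

For $0<\bar\ell<1$, define
$$
\Gamma(\bar\ell)=\frac{\bar\ell\,(2-\bar\ell)^2}{(1-\bar\ell)^3}.
$$

**Theorem 5 (Worst-case gain).**

*(i) If $\ell\le\bar\ell<1$ almost surely, then for every response*
$$
\mathcal E^+\le\mathcal E^0\le\big(1+3\Gamma(\bar\ell)\big)\,\mathcal E^-+o_P(1).
$$

*(ii) For all $0<\gamma<\bar\ell<1$ and $\eta>0$, there is a problem with $m/n\to\gamma$ and $\ell\le\bar\ell$ in which $\mathcal E^+$ and $\mathcal E^-$ converge in probability to positive constants whose ratio exceeds $1+\Gamma(\bar\ell)-\eta$.*

*(iii) For all $\gamma\in(0,1)$ and $\eta>0$, there is a problem with $m/n\to\gamma$, $\ell<1$, and a bounded centered response of fixed positive variance such that*
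$$
\inf_{\lambda\ge0}\mathcal R(\hat\beta_\lambda)\ge\operatorname{Var}Y-o_P(1),\qquad \inf_{-\hat\mu_m<\lambda<0}\mathcal R(\hat\beta_\lambda)\le\eta\operatorname{Var}Y+o_P(1).
$$

Part (i) is proved in Appendix D.2, and parts (ii) and (iii) in Section 4.2.

### 3.6 Automatic Selection

Let $\hat h_i(\lambda)$ be the diagonal entries of the ridge hat matrix, and let $\hat\varepsilon_i(\lambda)=Y_i-\phi_i^\top\hat\beta_\lambda$. The SURE criterion of [10] and the leave-one-out criterion are
$$
\operatorname{Crit}(\lambda)=\frac1n\sum_i\hat\varepsilon_i(\lambda)^2+\frac{2\sigma^2}n\sum_i\hat h_i(\lambda)-\sigma^2,\qquad \operatorname{CV}(\lambda)=\frac1n\sum_i\Big(\frac{\hat\varepsilon_i(\lambda)}{1-\hat h_i(\lambda)}\Big)^2.
$$

**Proposition 6 (Selection of a negative penalty).**

*(i) For every sample and every $\sigma^2>0$, we have $\operatorname{Crit}(\lambda)>\operatorname{Crit}(0)$ on $(-\hat\mu_m,0)$.*

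*(ii) Suppose $\mathbb EY^4=O(1)$ and fix $\tau\in(0,1)$. Let $\Lambda_n$ consist of $[-(1-\tau)\hat\mu_m,0]$ and a bounded number of deterministic positive penalties. Then*
$$
\sup_{\lambda\in\Lambda_n}|\operatorname{CV}(\lambda)-\mathcal R(\hat\beta_\lambda)|=o_P(1).
$$

For small $\tau$, minimizing CV therefore recovers the gains in Theorem 4 and Theorem 5(ii)–(iii). The proof is in Appendix E.

## 4 Examples

### 4.1 Sign Switch under Elliptical Features

Let $x=\rho Z$ with $Z\sim N(0,I_m)$. Here $\rho>0$ is independent of $Z$ and has a fixed nondegenerate law with $\mathbb E\rho^2=1$ and $\mathbb E\rho^4<\infty$. Suppose $m/n\to\gamma\in(0,1)$ and $\mu_m/\mu_{m-1}\to0$. With $u=u_m$, let
$$
Y=(u^\top x)\,\psi(|u^\top x|)+\text{noise}.
$$
The function $\psi\ge0$ is fixed and strictly increasing. The noise is independent and centered with a fixed law, and $\mathbb EY^4<\infty$. This covers multivariate $t$ features with more than four degrees of freedom and bounded $\psi$.

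**Corollary 7.** *For some $c>0$, $\mathcal E^-\le\mathcal E^0-c$ with high probability. If least squares is asymptotically no worse than the zero predictor, the same holds with $\mathcal E^+$ in place of $\mathcal E^0$.*

The last condition holds once a large enough constant is added to $\psi$, since this increases the signal without changing $\varepsilon$.

*Proof.* Assumptions (A1) and (A3) are immediate. For (A2), choose $\rho_0>0$ with $\mathbb P(\rho\ge\rho_0)>\gamma$, and apply the Bai–Yin theorem (Appendix A) to the observations with $\rho_i\ge\rho_0$.

By rotational symmetry, $G=gI$ and $J=jI$, and $\theta,b_0,b_\star$ are parallel to $u$. Any subsequence has a further subsequence along which $g$ and $j$ have positive limits. Along it, the weights converge in probability to functions of $\rho$ satisfying
$$
w=\frac1{1+\gamma\rho^2/g},\qquad \frac{1+\nu}w=\frac1w+\frac jg(1-w).
$$
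The last expression is strictly increasing in $\rho$. So is $k(\rho)=\mathbb E[Z_1^2\psi(\rho|Z_1|)\mid\rho]$. Apply Chebyshev's association inequality under the law tilted by $w\rho^2$:
$$
\lim u^\top(\theta+b_\star)=\frac{\mathbb E[(1+\nu)\rho^2k]}{\mathbb E[(1+\nu)\rho^2]}>\frac{\mathbb E[w\rho^2k]}{\mathbb E[w\rho^2]}=\lim u^\top(\theta+b_0)>0.
$$
Theorem 4 therefore applies with $\liminf\zeta_n>0$. The zero predictor has excess risk $(u^\top\theta)^2$, which gives the second claim. ∎

### 4.2 Extremal Gain with One Shared Feature

We prove Theorem 5(ii)–(iii). In the example, one feature is recorded for everyone and the others only for a subgroup.

Fix $l\in(\gamma,1)$ and $p\in(0,1)$, and put $\pi=\gamma/l$ and $\omega=1-l$. Let $A$ be an event of probability $\pi$, and let $s_1,\dots,s_m$ be independent random signs, independent of $A$. Set
$$
x=\begin{cases}\pi^{-1/2}\,(s_1,\dots,s_{m-1},\sqrt{1-p}\,s_m)&\text{on }A,\\[2pt] (0,\dots,0,\sqrt{p/(1-\pi)}\,s_m)&\text{on }A^c.\end{cases}
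$$
Let $u$ be the last coordinate vector, $\Sigma=\operatorname{diag}(1,\dots,1,\mu_m)$ with $\mu_m\to0$ at any rate, and $Y=(u^\top x)\mathbf 1_A$.

Khintchine's inequality gives (A1), and the Bai–Yin theorem on group $A$ gives (A2). We have $\ell=l\mathbf 1_A+o(1)$ uniformly, $\theta=(1-p)u$, $\operatorname{Var}Y=1-p$ and $\mathbb E\varepsilon^2=p(1-p)$.

By symmetry, $G$ and $J$ are diagonal, and $w,\nu$ are constant on each group. On $A^c$, $w\to1$ and $\nu\to0$. The identity $\mathbb Eh=m/n$ then gives $w_A\to\omega$. The first $m-1$ diagonal entries of $G$ and $J$ are $w_A$ and $1+\nu_A$. Hence (3) gives $\nu_A=l(1+\nu_A)+o(1)$, so $\nu_A\to l/\omega$.

Writing $\theta+b=(1-pk)u$, we obtain
$$
R(b)\to r(k):=p^2\Big[(1-k)^2+(1-p)\frac l\omega k^2\Big].
$$
In the limit, $b_0$ and $b_\star$ correspond to
$$
k_0=\frac1{p+(1-p)\omega}\in(1,1/p),\qquad k_\star=\frac1{1+(1-p)l/\omega}<1.
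$$
Theorem 4 applies with $\zeta_n>0$ and $\zeta_n^2=R(b_0)-R(b_\star)$. Thus
$$
\mathcal E^0=r(k_0)+o_P(1),\qquad \mathcal E^-=r(k_\star)+o_P(1),\qquad \mathcal E^+\ge\min\{r(k_0),(1-p)^2\}-o_P(1).
$$

For (ii), let $p\downarrow0$. Then $r(k_0)/p^2\to l^2/\omega^2+l/\omega^3$ and $r(k_\star)/p^2\to l$. In particular, $r(k_0)<(1-p)^2$ for small $p$, and
$$
\frac{r(k_0)}{r(k_\star)}\to\frac l{\omega^2}+\frac1{\omega^3}=1+\Gamma(l).
$$
Take $l$ slightly below $\bar\ell$ and then $p$ small.

For (iii), fix $p$ with $p\le\eta(1-p)$. As $l\uparrow1$, we have $r(k_0)\to\infty$, so we can fix $l$ with $r(k_0)\ge(1-p)^2$. Also $r(k_\star)\le r(0)=p^2$. After adding $\mathbb E\varepsilon^2$, the best nonnegative penalty has risk at least $1-p-o_P(1)$, and the best negative one has risk at most $p+o_P(1)$. ∎

## 5 Discussion

### 5.1 Where the Over-Shrinkage Comes From

The results support the weak-spectrum intuition of [10] and identify the ingredient that its surrogate omits: unequal leverage. Together with approximation error, unequal leverage moves least squares away from the best coefficient. A weak eigendirection lets the penalty correct that coefficient while barely affecting the others directly.

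Theorem 5 also specifies what "small data" means here. The relevant comparison is between $n$ and $\sup\phi^\top\Sigma^{-1}\phi$, which can be much larger than $m$.

### 5.2 Limitations and Future Work

The results are asymptotic, with additive $o_P(1)$ errors, so they are informative mainly when $m$ is comparable to $n$. Assumption (A1) excludes very sparse features. We have not closed the factor of three in Theorem 5, and we have not measured the effect on real data.

## 6 Conclusion

Having more samples than features does not force the optimal ridge penalty to be nonnegative. That conclusion holds for all responses exactly when the leverage defect vanishes. Otherwise negative regularization can be strictly better, by a factor that becomes unbounded as the maximal leverage approaches one.

## Appendix A. Additional Notation and Technical Setup

Constants $c,C$ do not depend on $n$. Matrix errors are measured in operator norm. By (A1) and $m\le n$, we have $\mathbb E\ell^2\le L$.

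Let $\bar e=n^{-1}\sum_i\varepsilon_i^2$. Then $\mathbb E\bar e^2\le C$, and $\bar e\le C$ with high probability. A subscript $\mathcal I$ on $S,\xi,\bar e$ removes the observations in $\mathcal I$ and keeps the factor $1/n$.

We use three published results. Let $Z$ be a function of independent variables. Let $Z_i'$ be its value after the $i$th variable is resampled, and let $\mathbb E'$ integrate over the resampled variables.

- **Efron–Stein.** $\operatorname{Var}Z\le\sum_i\mathbb E(Z_i'-Z)_+^2$. Also $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for any $Z_i$ not depending on the $i$th variable.
- **Its exponential form [2].** If $\sum_i\mathbb E'(Z_i'-Z)_+^2\le V$ almost surely for a constant $V$, then $\mathbb P(Z<\mathbb EZ-s)\le e^{-s^2/(4V)}$.
- **Bai–Yin [1].** Let $W$ be $N\times m$ with i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. If $m/N\to y<1$, then $\lambda_{\min}(W^\top W/N)\to(1-\sqrt y)^2$ in probability.

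Apply the first two to $Z=\lambda_{\min}(S_{\mathcal I}+H)$ with $H$ deterministic. If $u$ is a minimizing unit vector, then $Z_i'-Z\le(u^\top x_i')^2/n$. Hence
$$
\operatorname{Var}Z\le L/n,\qquad \mathbb P(Z<\mathbb EZ-s)\le e^{-ns^2/(4L)}. \tag{5}
$$
The same test vector shows that adding one observation raises $\mathbb EZ$ by at most $1/n$.

Finally, suppose $S_{\mathcal I}+H\succeq aI$ and $H\succeq-CI$. Then $S_{\mathcal I}\preceq(1+C/a)(S_{\mathcal I}+H)$. Since $(d^\top\xi_{\mathcal I})^2\le\bar e_{\mathcal I}\,d^\top S_{\mathcal I}d$ for all $d$,
$$
a\|(S_{\mathcal I}+H)^{-1}\xi_{\mathcal I}\|^2\le\xi_{\mathcal I}^\top(S_{\mathcal I}+H)^{-1}\xi_{\mathcal I}\le(1+C/a)\,\bar e_{\mathcal I}. \tag{6}
$$

## Appendix B. Risk on the Feasible Negative Interval

### B.1 Proof of Proposition 1

Choose $a>0$ with $\mathbb E\lambda_{\min}(S+H)\ge4a$ for large $n$. Let
$$
\Omega_{\mathcal I}=\{S_{\mathcal I}+H\succeq3aI\},\qquad \Omega=\bigcap_i\Omega_i.
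$$
By (5), these events fail with exponentially small probability when $|\mathcal I|\le2$.

For fixed $|t|\le2a$, put $H_t=H+tI$ and
$$
Q_{\mathcal I}=(S_{\mathcal I}+H_t)^{-1}\mathbf 1_{\Omega_{\mathcal I}},\qquad \delta_{\mathcal I}=Q_{\mathcal I}(\xi_{\mathcal I}+v).
$$
We omit an empty subscript. We have $\|Q_{\mathcal I}\|\le1/a$, and (6) gives $\|\delta_{\mathcal I}\|^2\le C(1+\bar e_{\mathcal I})$.

For $B\succ0$, write $w[B]=(1+x^\top B^{-1}x/n)^{-1}$ and $\Psi_t(B)=H_t+M(w[B])$. On $\{B\succeq cI\}$, the map $B\mapsto w[B]$ is Lipschitz into the supremum norm.

**Step 1: an approximate fixed point.** Let $\bar G_t=(\mathbb EQ_1)^{-1}$. It is increasing in $t$ and at least $aI$.

For a fixed vector $y$, the Sherman–Morrison formula gives, on $\Omega_{1j}$,
$$
0\le y^\top(Q_{1j}-Q_1)y\le(y^\top Q_{1j}x_j)^2/n.
$$
Off that event, the difference is at most $\|y\|^2/a$ in absolute value. Efron–Stein and (A1) yield $\operatorname{Var}(y^\top Q_1y/n)\le C\|y\|^4/n^3$. Consequently $\hat w=(1+x_1^\top Q_1x_1/n)^{-1}$ satisfies
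$$
\mathbb E\big(\hat w\mathbf 1_\Omega-w[\bar G_t](x_1)\big)^2\to0. \tag{7}
$$

Let $r_1=\varepsilon_1-x_1^\top\delta_1$, so that $\mathbb Er_1^4\le C$. On $\Omega$,
$$
x_1^\top Q=\hat w\,x_1^\top Q_1,\qquad \varepsilon_1-x_1^\top\delta=\hat wr_1,\qquad \delta-\delta_1=\hat wr_1Q_1x_1/n, \tag{8}
$$
and $0\preceq Q_1-Q\preceq Q_1x_1x_1^\top Q_1/n$. Thus $\mathbb E[Q\mathbf 1_\Omega]=\mathbb EQ_1+o(1)$ and $\mathbb E[\delta\mathbf 1_\Omega]=\mathbb E\delta_1+o(1)$.

Take the expectation of $I=H_tQ+n^{-1}\sum_ix_ix_i^\top Q$ on $\Omega$, and use exchangeability and (8). For unit vectors $u,u'$, the product $(u^\top x_1)(x_1^\top Q_1u')$ is bounded in $L^2$. So (7) and independence give $I=\Psi_t(\bar G_t)\bar G_t^{-1}+o(1)$. Since $\Psi_t$ is bounded,
$$
\bar G_t=\Psi_t(\bar G_t)+o(1). \tag{9}
$$

**Step 2: the exact fixed point.** The identity $(x^\top B^{-1}x)^{-1}=\min_{x^\top d=1}d^\top Bd$ shows that $w[B]$ and $\Psi_t(B)$ are increasing and concave in $B$. Call $B\succ0$ a *subsolution* if $B\preceq\Psi_t(B)$.

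Let $B_0=\bar G_{-2a}$. By (9), for large $n$ and all $|t|\le a$,
$$
\Psi_t(B_0)\succeq B_0+(a/2)I.
$$
The iterates of $\Psi_t$ started at $I+H_t$ decrease and dominate every subsolution. Their limit $G_t\succeq aI$ is therefore a fixed point and the largest subsolution. A convex combination of fixed points is a subsolution for the same combination of penalties. It follows that the largest fixed point is increasing and concave in the penalty matrix.

Fix $|t|\le a$, and let $\eta_n\to0$ bound the error in (9). By concavity, $(1-s)\bar G_t+sB_0$ is a subsolution for $s=2\eta_n/a$. Hence $\bar G_t\preceq G_t+o(1)$.

For the reverse bound, let $s\in[0,1]$ be minimal with $\bar G_t\succeq(1-s)G_t+sB_0$. Such an $s$ exists because $\bar G_t\succeq B_0$. Applying $\Psi_t$ gives
$$
\bar G_t\succeq(1-s)G_t+sB_0+(sa/2-\eta_n)I.
$$
Minimality forces $s\le2\eta_n/a$. Thus $\bar G_t=G_t+o(1)$, and (7) holds with $w_t:=w[G_t]$.

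Let $G=G_0$, and let $J$ be the right derivative of the concave map $t\mapsto G_t$ at zero. Then $0\preceq J\preceq(G_0-G_{-a})/a\preceq CI$. Differentiating the fixed-point equation gives
$$
J=I+\mathcal L(J),\qquad \mathcal L(B):=M\big(w^2x^\top G^{-1}BG^{-1}x/n\big),
$$
which is (3). The linear map $\mathcal L$ preserves order, and $\mathcal L(J)=J-I\preceq qJ$ for a constant $q<1$. Hence the solution is unique, and
$$
J=\sum_{k\ge0}\mathcal L^k(I),\qquad \|\mathcal L^k(I)\|\le Cq^k,\qquad G_t\preceq G+tJ\quad(0\le t\le a). \tag{10}
$$
Also $\nu\le Cw(1-w)\le C$.

**Step 3: the optimal value.** For $|t|\le a$, define
$$
F(t)=\min_d\Big\{\frac1n\sum_i(\varepsilon_i-x_i^\top d)^2+d^\top H_td-2v^\top d\Big\}\quad\text{on }\Omega,
$$
$$
\bar F(t)=\min_d\big\{\mathbb E[w_t(\varepsilon-x^\top d)^2]+d^\top H_td-2v^\top d\big\}.
$$
The minimizers are $\delta$ and $b(t)=G_t^{-1}(\mathbb E[w_tx\varepsilon]+v)$. On $\Omega$,
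$$
H_t\delta-v=\frac1n\sum_ix_i(\varepsilon_i-x_i^\top\delta),\qquad F(t)=\frac1n\sum_i\varepsilon_i(\varepsilon_i-x_i^\top\delta)-v^\top\delta.
$$
Take expectations using (7) and (8), as in Step 1. The first identity gives
$$
H_t\,\mathbb E\delta_1-v=\mathbb E[w_tx(\varepsilon-x^\top\mathbb E\delta_1)]+o(1),
$$
so $\mathbb E\delta_1=b(t)+o(1)$. The second then gives $\mathbb E[F(t)\mathbf 1_\Omega]=\bar F(t)+o(1)$.

Let $F^\circ$ be the empirical minimum restricted to $\|d\|\le K$. Resampling observation $i$ raises it by at most $(\varepsilon_i'-x_i'^\top d)^2/n$, where $d$ is the original minimizer. So $\operatorname{Var}F^\circ\le C/n$. For a large constant $K$, we have $F^\circ=F(t)$ with high probability. Both $|F^\circ|$ and $|F(t)|\mathbf 1_\Omega$ are at most $C(1+\bar e)$, so their means differ by $o(1)$. Therefore
$$
F(t)=\bar F(t)+o_P(1). \tag{11}
$$

**Step 4: differentiation.** With high probability, $F'(t)=\|\delta\|^2$ and $|F''(t)|=2\delta^\top Q\delta\le C$ on $[-a,a]$. By (11), for fixed $t\in(0,a]$, both difference quotients
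$$
\frac{\bar F(t)-\bar F(0)}t,\qquad \frac{\bar F(0)-\bar F(-t)}t
$$
equal $F'(0)+O(t)+o_P(1)$.

Since $w_t$ is concave in $t$, so is $\bar F$. Its right derivative at zero therefore lies between these quotients. The right derivative of $w_t$ at zero is $\nu$, so that of $\bar F$ is $R_H(b)$. Letting $t\downarrow0$ proves the risk formula.

Finally, apply (11) at $t=0$ to $v+u$ and to $v-u$. The two empirical values differ by $-4u^\top\delta$, and the two deterministic values by $-4u^\top b$. ∎

### B.2 Lower Bounds up to the Spectral Boundary

**Lemma 8.** *Fix $\kappa\in(0,1]$ and a bounded deterministic sequence $r_n$. Suppose $R_H(b)\ge r_n-o(1)$ for every stable $(H,v)$ with $H\preceq\kappa I$, where $b$ is as in Proposition 1. Then $\mathcal E^-\ge r_n-o_P(1)$.*

*Proof.* For feasible $t<0$, the matrix $S+tP$ is positive definite. So (1) gives
$$
\mathcal E(\hat\beta_\lambda)\ge\|\delta^\kappa_t\|^2,\qquad \delta^\kappa_t:=(S+tP+\kappa I)^{-1}(\xi-tP\theta). \tag{12}
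$$
The function $t\mapsto\mathbb E\lambda_{\min}(S+tP)$ is continuous, nonnegative at zero, and at most $1+t$. Choose $t_n\in[-2,0)$ where it equals $-\kappa/2$. By (5), with high probability all feasible $t$ exceed $t_n$, and $S+tP+\kappa I\succeq(\kappa/4)I$ on $[t_n,0]$.

For $B\succ0$ and a unit vector $y$,
$$
\|B^{-1}y\|\ge1/(y^\top By). \tag{13}
$$
Take $y$ parallel to $P\theta$, and note that $y^\top Sy\le2$ with high probability. With (6), this gives $\|\delta_t^\kappa\|\ge|t|\|P\theta\|/3-C$ on $[t_n,0]$. For a large constant $K$, the conclusion thus holds wherever $|t|\|P\theta\|\ge K$.

Parametrize the remaining interval affinely by $[0,1]$. Each fixed parameter gives a stable pair $(tP+\kappa I,-tP\theta)$. With high probability, $\delta_t^\kappa$ is $C$-Lipschitz in the parameter. Apply Proposition 1 on a finite grid and let its mesh tend to zero. ∎

To use the lemma, we compare $\nu_H$ with $h$. For small $\kappa$ and stable $H\preceq\kappa I$, monotonicity and (10) give
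$$
G_H\preceq G+\kappa J\preceq(1+C_1\kappa)G,
$$
where $C_1$ does not depend on $\kappa$ or $H$. Hence $h_H\ge h/(1+C_1\kappa)$. Since $h_H=w_Hx^\top G_H^{-1}x/n$, Cauchy–Schwarz yields
$$
\nu_H\cdot\frac{x^\top J_H^{-1}x}n\ge h_H^2\ge\vartheta h^2,\qquad \vartheta:=(1+C_1\kappa)^{-2}. \tag{14}
$$

## Appendix C. Leverage Invariance and the Sign Law

### C.1 Multipliers of the Feature Span

For sequences of functions of $x$, write $f\approx g$ if $f-g\to0$ in probability. Write $f\gtrsim g$ if $(g-f)_+\approx0$. Let $\mathcal A$ be the set of uniformly bounded sequences $f$ with $D(f)\to0$.

The seminorm $D$ satisfies
$$
D(fg)\le\|f\|_\infty D(g)+\|g\|_\infty D(f),\qquad D(f)\le L^{1/4}\|f\|_{L^4}.
$$
So $\mathcal A$ is an algebra containing the constants. It is closed under uniform limits, and under $\approx$ among bounded sequences. By polynomial approximation, it is closed under continuous functions. We also use $\|M(f)\|\le L^{1/2}\|f\|_{L^2}$.

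The vector $\Delta_f=fx-M(f)x$ satisfies $\|\mathbb E\Delta_f\Delta_f^\top\|=D(f)^2$. Hence, for $f\in\mathcal A$, bounded functions $g$ and bounded deterministic matrices $B$,
$$
\frac{\|\Delta_f\|^2}n\approx0,\qquad \frac{x^\top BM(f)x}n\approx f\,\frac{x^\top Bx}n,\qquad M(fg)=M(f)M(g)+o(1). \tag{15}
$$
Also $\mathbb E[fx\varepsilon]=\mathbb E[\Delta_f\varepsilon]=o(1)$.

**Lemma 9.** *The following are equivalent: (a) $D_n\to0$; (b) $w\in\mathcal A$; (c) $\chi:=w/(1+\nu)\in\mathcal A$. When they hold, $h\approx\ell$, $\nu\in\mathcal A$, and for each fixed $k$,*
$$
h+h^2+\dots+h^k\gtrsim\nu-Cq^k, \tag{16}
$$
*where $C$ and $q<1$ do not depend on $k$.*

*Proof.* Write $p_k(s)=1+s+\dots+s^k$.

*(a) implies (b).* Put $w^{(0)}=1$, $G^{(k)}=M(w^{(k)})$ and $w^{(k+1)}=w[G^{(k)}]$. These are the iterates of Step 2, so $G^{(k)}\succeq G$. We claim that $w^{(k)}\approx1/p_k(\ell)$.

If this holds for $k$, then $w^{(k)}\in\mathcal A$, because $1/p_k(\ell)$ is a continuous function of $1/(1+\ell)$ on $[0,1]$. By (15), $w^{(k)}x^\top(G^{(k)})^{-1}x/n\approx\ell$. Since $\ell$ is tight, $1/w^{(k+1)}\approx1+\ell p_k(\ell)$, which proves the claim.

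The derivative of the concave map $\Psi_0$ at $G$ is $\mathcal L$. Hence $0\preceq G^{(k)}-G\preceq\mathcal L^k(I)$. By (10), $w^{(k)}\to w$ uniformly in $x$ and $n$, so $w\in\mathcal A$.

*(b) implies (a).* Apply (15) with $f=w$ and $B=G^{-1}$. This gives $\ell\approx w\,x^\top G^{-1}x/n=h$. So $1/(1+\ell)\approx1/(2-w)\in\mathcal A$.

*(b) implies (c).* By (10), $\nu=\sum_{k\ge0}\nu_k$, where
$$
\nu_k=w^2x^\top G^{-1}\mathcal L^k(I)G^{-1}x/n\le Cq^k,\qquad \mathcal L^{k+1}(I)=M(\nu_k).
$$
By (15), $\|wG^{-1}x-x\|^2/n\approx0$, so $\nu_k\approx x^\top\mathcal L^k(I)x/n$. Thus $\nu_0\approx h$. If $\nu_k\approx h^{k+1}$, then $\nu_k\in\mathcal A$ and $\nu_{k+1}\approx\nu_k\ell\approx h^{k+2}$. This proves (16) and $\nu\in\mathcal A$, and hence (c).

*(c) implies (b).* By (15), $G=M(\chi(1+\nu))=M(\chi)J+o(1)$. So $M(\chi)=GJ^{-1}+o(1)$. Apply (15) with $B=G^{-1}JG^{-1}$:
$$
\chi\,x^\top G^{-1}JG^{-1}x/n\approx x^\top G^{-1}x/n.
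$$
Multiplying by $w^2$ gives $\chi\nu\approx w-w^2$. But $\chi\nu=w-\chi$ by definition. Hence $w\approx\sqrt\chi\in\mathcal A$. ∎

### C.2 Proof of Theorem 2(i)

Since $w,\nu\in\mathcal A$, both $b_0$ and $b_\star$ are $o(1)$. So $\mathcal E^0=R(b_\star)+o_P(1)$.

Fix a small $\kappa$ and a stable $(H,v)$ with $H\preceq\kappa I$. We show by induction that
$$
1+\nu_H\gtrsim p_k(\vartheta h).
$$
This is clear for $k=0$. Suppose it holds for $k$, and let $f=p_k(\vartheta h)$. Then $f\in\mathcal A$, $f\ge1$ and $J_H\succeq M(f)-o(1)$. By (15),
$$
h/f\approx\ell/f\approx x^\top M(f)^{-1}x/n\gtrsim x^\top J_H^{-1}x/n.
$$
Since $\nu_H$ is bounded, (14) gives $h\,(\vartheta hf-\nu_H)_+\approx0$. The second factor is at most $Ch$, so it too tends to zero in probability. Thus $1+\nu_H\gtrsim1+\vartheta hf=p_{k+1}(\vartheta h)$, completing the induction.

By (16), it follows that $1+\nu_H\gtrsim(1-\eta)(1+\nu)$ with $\eta=Cq^k+k^2(1-\vartheta)$. Choosing $k$ large and then $\kappa$ small makes $\eta$ arbitrarily small. The vector $b$ is bounded, so $\varepsilon-x^\top b$ has bounded fourth moment. Therefore
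$$
R_H(b)+\mathbb E\varepsilon^2=\mathbb E[(1+\nu_H)(\varepsilon-x^\top b)^2]\ge(1-\eta)\big(R(b_\star)+\mathbb E\varepsilon^2\big)-o(1).
$$
Lemma 8 gives $\mathcal E^-\ge\mathcal E^0-C\eta-o_P(1)$. Since $\mathcal E^-\le\mathcal E^0$, the result follows. ∎

### C.3 Proof of Theorem 2(ii)

Lemma 9, applied along subsequences, shows that $D(\chi)\ge d_0>0$ for large $n$.

**The residual.** Choose a unit vector $u$ with $\operatorname{dist}(\chi u^\top x,\mathcal V)\ge d_0$. Set
$$
\varepsilon_0=\chi u^\top x-x^\top J^{-1}Gu,\qquad \varepsilon=\varepsilon_0-x^\top\mathbb E[x\varepsilon_0].
$$
Then $\mathbb E[x\varepsilon]=0$, $\mathbb E\varepsilon^4\le C$ and $\mathbb E[(1+\nu)x\varepsilon_0]=0$. The last identity gives
$$
u^\top\mathbb E[wx\varepsilon_0]=\mathbb E[(1+\nu)\varepsilon_0^2]\ge d_0^2.
$$
Subtracting a linear function changes both weighted regression coefficients by the same amount. Hence
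$$
v:=G(b_\star-b_0)=-\mathbb E[wx\varepsilon_0],\qquad d_0^2\le\|v\|\le C.
$$
Since $G\preceq I\preceq J$, equation (4) gives $g_n:=R(b_0)-R(b_\star)\ge d_0^4$. Adding independent centered noise to $\varepsilon$ changes neither $v$ nor $g_n$.

**The signal.** Let $Y=x^\top\theta+\varepsilon$ with $\theta=NP^{-1}v$, where $N$ is a constant chosen below. With $s=-Nt$, the error vector in (1) is
$$
\delta(s)=(S-sP/N)^{-1}(\xi+sv).
$$
Nonnegative penalties correspond to $s\le0$. The bounds below hold with high probability.

By (6), $\|(S+tP)^{-1}\xi\|\le C_2$ for all $t\ge0$. For $s\le-K$ and $N\ge K$, inequality (13) gives
$$
\|\delta(s)\|\ge\frac{|s|\,\|v\|}{2+|s|/N}-C_2\ge\frac{Kd_0^2}3-C_2.
$$
Fix $K\ge1$ so that this is at least $C_2$. Then no $s\le-K$ improves on least squares.

For $|s|\le K$ and $N\ge2K/c_0$, we have $\|\delta(s)-S^{-1}(\xi+sv)\|\le C/N$, with $C$ independent of $N$. The function $\|S^{-1}(\xi+sv)\|^2$ is quadratic in $s$. Proposition 1 at three values of $s$, together with (4), gives uniformly in $|s|\le K$
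$$
\|\delta(s)\|^2=R(b_\star)+(1-s)^2g_n+O(1/N)+o_P(1).
$$
For large $N$, the value at $s=1$ is therefore below every value at $s\le0$ by at least $d_0^4/2$. It corresponds to $\lambda_n=-\mu_m/N\ge-c_0\mu_m/2\ge-\hat\mu_m/2$. Finally, $\|\theta\|\le CN\mu_1/\mu_m$, which gives the moment claim. ∎

### C.4 Proof of Corollary 3

If $\ell\approx m/n$, then $1/(1+\ell)$ is asymptotically constant, so $D_n\to0$.

Conversely, suppose the sign law holds for every response. By Theorem 2(ii) along subsequences, $D_n\to0$. Since $h\approx\ell$ and $\mathbb Eh=m/n$, it suffices to show that $\operatorname{Var}h\to0$.

Otherwise, the law of $h$ has a nondegenerate subsequential limit. We can then choose a continuous function $f$ of $h$ for which $\{f=0\}$ and $\{f=1\}$ both have probability at least $c$ along that subsequence. Note that $f\in\mathcal A$.

For a unit vector $u$, the small-ball condition gives $\|fu^\top x\|_{L^2}\ge c'>0$. So $u'=M(f)u$ eventually has norm at least $c'/2$. But $\mathbb E[(u'^\top x)^2\mathbf 1_{\{f=0\}}]\le D(f)^2\to0$, which contradicts the small-ball condition. ∎

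## Appendix D. Weak-Spectrum Behavior and the Size of the Gain

### D.1 Proof of Theorem 4

Here $\|P-uu^\top\|\to0$ and $\theta$ is bounded. Replacing $P$ by $uu^\top$ in (1) or (12) therefore costs $o_P(1)$, uniformly over bounded $t$ for which the inverted matrix is at least $cI$.

Let $S_\kappa=S+\kappa I$ for $\kappa\ge0$. Whenever $S_\kappa+tuu^\top\succ0$,
$$
(S_\kappa+tuu^\top)^{-1}(\xi-tuu^\top\theta)=S_\kappa^{-1}(\xi+su),\qquad s=-t\,\frac{u^\top(\theta+S_\kappa^{-1}\xi)}{1+t\,u^\top S_\kappa^{-1}u}. \tag{17}
$$
The denominator is positive, and the numerator is $u^\top(\theta+b_0)+O(\kappa)+o_P(1)$. So for small $\kappa$, the numbers $s$ and $t$ have opposite signs with high probability.

Let $\hat R(s)=\|S^{-1}(\xi+su)\|^2$. By Proposition 1, its coefficients are within $o_P(1)$ of those of
$$
R(b_0+sz)=R(b_0)-2s\,z^\top J(b_\star-b_0)+s^2z^\top Jz.
$$
Since $z^\top Jz\ge1$,
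$$
\min_{s\ge0}\hat R(s)=\mathcal E^0-\max(\zeta_n,0)^2+o_P(1),
$$
and with high probability the minimizer is bounded.

*Upper bound on $\mathcal E^-$.* Take $\kappa=0$. Put $\hat a=u^\top(\theta+S^{-1}\xi)$ and $\hat k=u^\top S^{-1}u$. A bounded $s\ge0$ is obtained at the bounded value $t=-s/(\hat a+s\hat k)$. There
$$
S+tuu^\top\succeq(1+t\hat k)S=\frac{\hat a}{\hat a+s\hat k}\,S\succeq cS.
$$
So $S+tP\succeq(c/2)S$ with high probability. This gives the upper bound and the interior claim, with $\tau=c/2$.

*Lower bound on $\mathcal E^-$.* Feasible values of $t$ exceed $-u^\top Su$, which is at least $-2$ with high probability. Use (12), (17) and $\|S_\kappa^{-1}y\|\ge(1+\kappa/c_0)^{-1}\|S^{-1}y\|$ to get
$$
\mathcal E^-\ge(1+\kappa/c_0)^{-2}\min_{s\ge0}\hat R(s)-o_P(1).
$$
Then let $\kappa\downarrow0$.

*Lower bound on $\mathcal E^+$.* Suppose $\zeta_n\ge0$. For $0\le t\le K$, the value of $s$ in (17) with $\kappa=0$ is bounded and nonpositive. So the excess risk is at least $\mathcal E^0-o_P(1)$.

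For $t>K$, put $\hat\theta=\Sigma^{1/2}\hat\beta_\lambda$. Comparing the ridge objective with its value at zero gives $t(u^\top\hat\theta)^2\le n^{-1}\sum_iY_i^2\le C$ with high probability. Hence $\|\hat\theta-\theta\|\ge|u^\top\theta|-(C/K)^{1/2}$. Let $K\to\infty$. ∎

### D.2 Proof of Theorem 5(i)

Put $\omega=1-\bar\ell$ and $\Gamma=\Gamma(\bar\ell)$. We compare both risks with $\mathbb E[h\varepsilon^2]$.

Since $w[\omega I]\ge\omega$, the matrix $\omega I$ is a subsolution. Thus $\omega I\preceq G\preceq I$ and $\ell/(1+\ell)\le h\le\bar\ell$. Moreover, $G-\mathcal L(G)=M(w^2)\succeq\omega^2I$. Summing the series in (10) gives $J\preceq G/\omega^2$, so
$$
\nu\le h(1-h)/\omega^2.
$$

*Least squares.* Define $U:\mathbb R^m\to L^2$ by $Ud=\sqrt h\,x^\top d$, and let $T=UU^*$. Bessel's inequality gives $\langle f,Tf\rangle\le\mathbb E[hf^2]$. In particular, $0\preceq T\preceq\bar\ell I$.

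Let $f_0=\sqrt h\,(\varepsilon-x^\top b_0)$. From $\mathbb E[wx(\varepsilon-x^\top b_0)]=0$ and $\mathbb E[x\varepsilon]=0$, we get $b_0=-U^*f_0$. Hence $\sqrt h\,\varepsilon=(I-T)f_0$, and
$$
R(b_0)\le\langle f_0,Tf_0\rangle+\omega^{-2}\mathbb E[(1-h)f_0^2]\le\big\langle f_0,\big(T+\omega^{-2}(I-T)\big)f_0\big\rangle.
$$
By the spectral theorem,
$$
R(b_0)\le\max_{0\le s\le\bar\ell}\Big\{\frac s{(1-s)^2}+\frac1{\omega^2(1-s)}\Big\}\,\mathbb E[h\varepsilon^2]=(1+\Gamma)\,\mathbb E[h\varepsilon^2].
$$

*Negative penalties.* For stable $H\preceq\kappa I$, inequality (14) and $J_H\succeq I$ give $\nu_H\ge\vartheta h/(1+\bar\ell)$. For every $b$, the triangle and Cauchy–Schwarz inequalities give
$$
\mathbb E[h\varepsilon^2]\le\Big(\|\sqrt h\,(\varepsilon-x^\top b)\|_{L^2}+\bar\ell^{1/2}\|b\|\Big)^2\le\frac{1+2\bar\ell}\vartheta\,R_H(b).
$$
Apply Lemma 8 and let $\kappa\downarrow0$. This yields $\mathcal E^-\ge\mathbb E[h\varepsilon^2]/(1+2\bar\ell)-o_P(1)$.

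Finally, $(1+2\bar\ell)(1+\Gamma)\le1+3\Gamma$, because $\bar\ell\le(1-\bar\ell)\Gamma$. ∎

## Appendix E. Criterion-Based Selection

We prove Proposition 6.

**Part (i).** The training error is minimized at $\lambda=0$. For feasible $\lambda<0$, the trace of the hat matrix is $\sum_j\hat\mu_j/(\hat\mu_j+\lambda)>m$, where $\hat\mu_j$ are the eigenvalues of $\hat\Sigma_n$. The claim follows.

**Part (ii).** On the stated negative interval, $S+tP\succeq\tau S$. Choose a deterministic $t_n\in[-1,0]$ with $\mathbb E\lambda_{\min}(S+t_nP)=\tau c_0/2$. By (5), all candidates satisfy $t\ge t_n$ with high probability.

Use the events $\Omega_{\mathcal I}$ of Appendix B for $H=t_nP$. For $t\ge t_n$, put
$$
\hat\theta_{\mathcal I}=\mathbf 1_{\Omega_{\mathcal I}}(S_{\mathcal I}+tP)^{-1}\frac1n\sum_{j\notin\mathcal I}x_jY_j,\qquad r_i=Y_i-x_i^\top\hat\theta_i.
$$
On $\Omega$, $\operatorname{CV}=n^{-1}\sum_ir_i^2$. By (6) with $Y$ in place of $\varepsilon$, both $\|\hat\theta_{\mathcal I}\|$ and $r_i$ have fourth moments bounded uniformly in $t$. The rank-one update in (8) gives
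$$
\mathbb E\|\hat\theta-\hat\theta_1\|+\mathbb E\|\hat\theta_1-\hat\theta_{12}\|\to0.
$$

Fix a deterministic sequence $t\ge t_n$ and a constant $K$. Let $V_i$ be $\min(r_i^2,K)$ minus its conditional mean given the other observations. Replacing $\hat\theta_1$ and $\hat\theta_2$ by $\hat\theta_{12}$ changes $V_1$ and $V_2$ by $o(1)$ in $L^1$. It also makes them conditionally independent and centered. Hence $\mathbb EV_1V_2\to0$, and $n^{-1}\sum_iV_i\to0$ in $L^2$.

The truncation costs at most $C/K$ in $L^1$. The conditional mean of $r_i^2$ is $\mathbb E\varepsilon^2+\|\hat\theta_i-\theta\|^2$, which differs from $\mathbb E\varepsilon^2+\|\hat\theta-\theta\|^2$ by $o(1)$ in $L^1$. Letting $K\to\infty$ proves consistency at each deterministic candidate.

For uniformity, note that $\|\partial_t\hat\theta_i\|\le C\|\hat\theta_i\|$. Hence $\mathbb E\int_{t_n}^0(\partial_tr_i)^2\,dt\le C$. By Cauchy–Schwarz, $\sqrt{\operatorname{CV}}$ is Hölder continuous of order $1/2$ on $[t_n,0]$, with constant $O_P(1)$. The risk is Lipschitz there, also with constant $O_P(1)$. Consistency on a finite grid of arbitrarily small mesh now gives the result. ∎
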